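# Discontinuity and Universality of the Limit of Accelerated Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the minimizer selected by Nesterov's accelerated gradient method depends on its initialization. Attia and Koren (2021) showed that the method can amplify a perturbation exponentially fast, on an objective tailored to the size of that perturbation. We show that on one *fixed* smooth convex objective, arbitrarily small perturbations can move the limit by a constant. We also determine how irregular the dependence can be: on any Cantor set of initial points on a circle, the affine functions of the limit are, as the objective varies, *exactly* the differences of bounded semicontinuous functions. As consequences, predicting the limit to constant accuracy is undecidable, and the model learned in a fixed realizable convex problem can remain random as the sample size tends to infinity. None of this can happen for gradient descent, or for Nesterov's method with a slightly larger damping parameter.

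## 1 Introduction

When a learning problem has many minimizers, the optimization method decides which model is learned. Algorithmic stability (Bousquet and Elisseeff, 2002) asks how sensitive this decision is to the input, and the theory of implicit bias asks for a description of it. For gradient descent (GD) on a smooth convex objective, every step is non-expansive. This fact underlies the stability bounds of Hardt et al. (2016). It also implies that the limit of GD is a $1$-Lipschitz function of the initial point.

Nesterov's accelerated gradient method (NAG; Nesterov, 1983) behaves differently. Chen et al. (2018) proved polynomial stability bounds for quadratics and conjectured that they hold in general. Attia and Koren (2021) refuted this. For every $\epsilon>0$ they built a smooth convex function on which two runs started $\epsilon$ apart separate at an exponential rate. Their function depends on $\epsilon$, however. Once it is fixed, a sufficiently small perturbation has a small effect at all times. This leaves open whether NAG is merely ill-conditioned, or whether its output can be ill-posed.

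Jang and Ryu (2025) and Boţ et al. (2025) recently proved that the iterates of NAG converge whenever a minimizer exists. Each objective therefore has a *limit map* $x_0\mapsto x_\infty(x_0)$, and the question takes a precise form. Is the limit map continuous? More ambitiously, which maps arise in this way?

### 1.1 Our Results

Our main result is a universality theorem. Take any Cantor set $\Sigma$ on the unit circle and any lower semicontinuous $h:\Sigma\to[0,1]$. We construct a smooth, convex and Lipschitz function on $\mathbb R^{34}$ such that, for each initial point $v\in\Sigma$, one coordinate of the limit of NAG equals $h(v)/4$ plus a constant (Theorem 3). A matching converse gives a characterization: the affine functions of limit maps on $\Sigma$ are precisely the differences of two bounded lower semicontinuous functions (Theorem 4). Both results hold for every step size $0<\eta\le1/\beta$, where $\beta$ is the smoothness parameter.

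We draw three consequences.

- **No stability bound holds uniformly in time, even for a fixed objective.** Perturbations of arbitrarily small size move the limit by $1/4$. For $\eta=1/\beta$, this happens at $99\%$ of the points of a full-dimensional region (Corollary 5).
- **The limit is uncomputable.** For one computable objective, no algorithm approximates $x_\infty(x_0)$ to within $1/10$ for all rational points $x_0$ of the unit circle (Corollary 6).
- **The learned model need not concentrate.** For $\eta=1/\beta$, there is a fixed realizable problem with two possible examples in which one coordinate of the learned model is asymptotically a fair coin flip (Theorem 11).

These phenomena are tied to Nesterov's momentum $\frac{t-1}{t+2}$. They disappear if it is replaced by $\frac{t-1}{t+\alpha-1}$ for any $\alpha>3$ (Appendix B). Table 1 summarizes the comparison.

| Method | Limit map | Computable to any fixed accuracy | Learned model converges as $n\to\infty$ |
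|---|---|---|---|
| GD | $1$-Lipschitz | yes | yes |
| NAG with $\alpha>3$, $\eta<1/\beta$ | continuous | yes | yes |
| NAG | **difference of semicontinuous functions** | **not always** | **not always** |

*Table 1: Limit behavior on smooth convex objectives, with our main results in bold. The third column concerns bounded sets of initial points. The fourth concerns realizable problems with a finite sample space.*

### 1.2 Overview of Main Ideas and Techniques

**Why a discontinuity is hard to obtain:** NAG has a nonincreasing potential that bounds its distance from a given minimizer. Suppose that the potential centered at $x_\infty(x_0)$ tends to zero. Every nearby run then has a small potential at some finite time and is trapped from then on, so the limit map is continuous at $x_0$. A discontinuity therefore requires a run that converges while keeping a positive reserve of energy. A nearby run must be able to spend this reserve arbitrarily late.

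**Keeping the energy:** Consider the continuous-time model $\ddot x+\frac3t\dot x=-\nabla f(x)$ of Su et al. (2016). With $\tau=t^2/4$ and $X=\tau x$, it becomes $X''=-\nabla f(X/\tau)$. On a cone $f(w,u)=Q\|w\|-Bu$, this is frictionless motion in a fixed potential. The planar part of $X$ can travel on a circle, with squared speed $K$ and angular momentum $J$ related by $K^{3/2}=QJ$.

For a smooth objective, the slope $Q$ must tend to zero along the run. At constant $J$, this drains the energy. We avoid the loss by a *handover*. A weak resonant force moves the rotation to a second plane whose slope is smaller by a large integer factor $m$. This multiplies $J$ by $m$ and preserves $K$. Fifteen planes, used cyclically, suffice to repeat the process forever.

**Spending the energy on command:** The $k$th stage of a run consists of a handover and a small bend in the cone. If the handover comes first, the bend costs about $1/k^2$ of the energy. If the bend comes first, it costs about $1/k$. Lost energy becomes displacement along $u$, a direction in which the set of minimizers extends. Since $\sum 1/k$ diverges, arbitrarily late choices can move the limit by a constant.

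The force that triggers a handover acts over many revolutions and is correspondingly weak. As a result, runs that make different choices are consistent with one convex function, up to errors polynomially smaller than $1/t^2$. Two further coordinates remember the initial point and supply enough curvature to absorb these errors. They also absorb the discretization error, so our final trajectories are exact runs of the discrete method.

**From initialization to the sample:** Following Attia and Koren (2021), we use the first gradient step to turn a change in the sample into a change in the initial point.

### 1.3 Discussion and Additional Related Work

Our lower bounds complement those of Attia and Koren (2021), from whom we also borrow the use of a moving coordinate as a clock. Their bounds quantify the speed of separation, which we do not address. Attia and Koren (2022) obtain stability at a nearly accelerated rate by modifying the method through regularization.

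That conical objectives are extremal for Nesterov's dynamics is known; see Apidopoulos et al. (2018) for $f(x)=|x|$. Closest to our construction is Ryu (2026), who uses angular momentum in a nearly conical $C^1$ potential to obtain a continuous-time trajectory of infinite length. Morteza (2026) constructs nonconvergent continuous-time trajectories for every $0<\alpha<3$. These works concern a single trajectory. The exchange of energy at an integer resonance is a classical mechanism in mechanics (see Arnold et al., 2006). Our converse uses the idea of subtracting two potentials, due to Jang and Ryu (2025). Differences of bounded semicontinuous functions have been studied in Banach space theory (Haydon et al., 1991).

Dauber et al. (2020) show that implicit regularization cannot in general explain generalization in stochastic convex optimization. Chatziafratis et al. (2019) show that online gradient descent can encode polynomial-space computations. Our undecidability result concerns a single convex objective. It follows the standard route from discontinuity to uncomputability (Pour-El and Richards, 1989).

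Several questions remain open. We do not know whether Theorem 4 holds on a connected set of initial points. The dimension $34$ is not optimized. Our objectives have Lipschitz gradients but need not be twice differentiable. Finally, the distance from the initial points to the limits is a very large constant, and it would be interesting to find the largest possible jump relative to this distance.

## 2 Preliminaries

A function $f:\mathbb R^d\to\mathbb R$ is $\beta$-smooth if $\nabla f$ is $\beta$-Lipschitz in the Euclidean norm. We write $e_1,e_2,\ldots$ for the standard basis and identify $\mathbb R^2$ with the span of $e_1,e_2$. We abbreviate "lower semicontinuous" by l.s.c.

### 2.1 Nesterov Accelerated Gradient Method

Given $y_0=x_0$ and $0<\eta\le1/\beta$, NAG computes
$$
x_{t+1}=y_t-\eta\nabla f(y_t),\qquad y_t=x_t+\gamma_t(x_t-x_{t-1}),\qquad \gamma_t=\tfrac{t-1}{t+2}.
$$
For $t\ge1$ and a minimizer $x^\star$, define
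$$
z_t=x_t+\tfrac{t-1}2(x_t-x_{t-1}),\qquad
\mathcal E_t(x^\star)=\tfrac{\eta(t+1)^2}{4}\big(f(x_t)-f(x^\star)\big)+\tfrac12\|z_t-x^\star\|^2 .
$$

**Fact 1** (Jang and Ryu, 2025, Lemma 3.2 and Theorem 3.5)**.** *If $f$ is convex, $\beta$-smooth and attains its minimum, then $\mathcal E_t(x^\star)$ is nonincreasing and $x_t$ converges to a minimizer $x_\infty(x_0)$.*

In our constructions we replace $f$ by $\eta f$. The step size is then $1$ and the smoothness parameter is $L=\eta\beta\in(0,1]$.

### 2.2 Algorithmic Stability

**Initialization stability.** Following Attia and Koren (2021), let
$$
\delta^{\rm init}_T(x_0,\epsilon)=\sup\{\|x_T(\tilde x_0)-x_T(x_0)\|:\|\tilde x_0-x_0\|\le\epsilon\}.
$$

**Stability with respect to the sample.** Given a loss $\ell(x;z)$ and a sample $S$ of $n$ examples, the empirical risk is $F_S(x)=\frac1n\sum_{z\in S}\ell(x;z)$. We write $x_\infty(S)$ for the limit of NAG on $F_S$ from $x_0=0$. The loss is *realizable* if some point minimizes $\ell(\cdot;z)$ for every $z$.

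### 2.3 Convex Interpolation

A *triple* $(p,g,\varphi)$ consists of a point, a slope and a value. The *gap* of $(p,g,\varphi)$ over $(\tilde p,\tilde g,\tilde\varphi)$ is
$$
\varphi-\tilde\varphi-\langle\tilde g,p-\tilde p\rangle .
$$
Gaps are unchanged if all points are translated by one vector. They add if we concatenate coordinates and add values. The next lemma is a standard form of smooth convex interpolation (cf. Taylor et al., 2017).

**Lemma 2.** *If all gaps in a bounded family of triples are nonnegative, there is a convex, $L$-smooth and Lipschitz $f$ with $\nabla f(p+g/L)=g$ for every triple in the family.*

*Proof.* Let $\Psi(x)=\sup\{\varphi+\langle g,x-p\rangle\}$, where the supremum is over the family. This function is convex and Lipschitz, and $g\in\partial\Psi(p)$ for every triple. Its Moreau envelope $f(y)=\min_x\{\Psi(x)+\frac L2\|y-x\|^2\}$ has the stated properties. ∎

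To an arbitrary sequence $(x_t)$ we associate $y_0=x_0$ and
$$
y_t=x_t+\gamma_t(x_t-x_{t-1}),\qquad g_t=y_t-x_{t+1},\qquad p_t=y_t-g_t/L. \tag{1}
$$
The sequence is a run of NAG exactly when $\nabla f(p_t+g_t/L)=g_t$ for all $t$. If it also converges, then $g_t\to0$, so its limit minimizes $f$.

For a smooth curve $x(t)$, the formulas (1) define $g(t)$ and $p(t)$ for real $t$. The *triple of the curve at time $t$* is $(p(t),g(t),\varphi(t))$, where $\varphi(t)=-\int_t^\infty\langle g,\dot p\rangle$. Along one curve, the gap of time $t$ over time $s$ is
$$
\int_s^t\langle g(r)-g(s),\dot p(r)\rangle\,dr=\int_s^t\!\!\int_s^r\langle\dot g(r'),\dot p(r)\rangle\,dr'\,dr. \tag{2}
$$
Whenever two times $s,t$ are compared, we write
$$
\mu=\min\{s,t\},\qquad \Delta=\min\{1,|t-s|/\mu\}.
$$

## 3 The Limit Map of NAG

This section proves our main result.

**Theorem 3.** *Let $0<\eta\le1/\beta$, $q\ge1$ and $d=31q+3$. Let $\Sigma$ be a compact subset of the unit circle in $\mathbb R^2$. Let $h_1,\ldots,h_q:\Sigma\to[0,1]$ be l.s.c. and constant on each connected component of $\Sigma$. Then there is a convex, $\beta$-smooth and Lipschitz $f:\mathbb R^d\to\mathbb R$ that attains its minimum and satisfies*
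$$
x_\infty(v)=x^\circ+R_\infty v+\frac14\sum_{i=1}^q h_i(v)\,e_{2+i}\qquad\forall\,v\in\Sigma .
$$
*Here $x^\circ\in\mathbb R^d$ and $R_\infty\in[\frac12,1]$ depend only on $\eta\beta$ and $q$.*

When $\Sigma$ is totally disconnected, the condition on components is vacuous, and we obtain an exact characterization.

**Theorem 4.** *Let $0<\eta\le1/\beta$, let $\Sigma$ be a compact, totally disconnected subset of the unit circle, and let $h:\Sigma\to\mathbb R$. The following are equivalent.*

1. *There are a dimension $d\ge2$, a convex $\beta$-smooth $f:\mathbb R^d\to\mathbb R$ that attains its minimum, and an affine $A:\mathbb R^d\to\mathbb R$, such that $h(v)=A(x_\infty(v))$ on $\Sigma$.*
2. *The function $h$ is a difference of two bounded l.s.c. functions.*

*When these hold, one can take $d=65$.*

The implication from 2 to 1 is Theorem 3 with $q=2$, after rescaling the two functions into $[0,1]$. The converse is proved in Appendix B.

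**Corollary 5.** *For every $0<\eta\le1/\beta$, there is a convex, $\beta$-smooth and Lipschitz $f:\mathbb R^{34}\to\mathbb R$ that attains its minimum, such that a uniformly random point $x_0$ of the unit circle satisfies, with probability at least $0.99$,*
$$
\liminf_{T\to\infty}\delta_T^{\rm init}(x_0,\epsilon)\ge\tfrac14\qquad\forall\,\epsilon>0 .
$$
*For $\eta=1/\beta$, the same holds with $x_0$ uniform in $\{(a,b)\in\mathbb R^2\times\mathbb R^{32}:1\le\|a\|\le2,\ \|b\|\le1\}$.*

A discontinuous limit map rules out any description of the implicit bias by a continuous regularizer, even one tailored to $f$. Indeed, suppose that $x_\infty(x_0)$ were the unique minimizer over $\arg\min f$ of $\Omega(\cdot,x_0)$, with $\Omega$ jointly continuous. The limit map would then have a closed graph. It is locally bounded by Fact 1, so it would be continuous.

**Corollary 6.** *For rational $\eta,\beta$ with $0<\eta\le1/\beta$, there is a convex, $\beta$-smooth and Lipschitz $f:\mathbb R^{34}\to\mathbb R$ that attains its minimum and has the following properties. Both $f$ and $\nabla f$ are computable to any precision. No algorithm approximates $x_\infty(x_0)$ to within $1/10$ for all rational points $x_0$ of the unit circle.*

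In contrast, a continuous limit map can be approximated on a compact set, to any fixed accuracy, by a finite table. Both corollaries are proved in Appendix C.

**Construction.** A *route* is a sequence $\omega=(\omega_k)_{k\ge100}$ of bits. Put $b_k=2^{-\lceil\log_2k\rceil}\in(\frac1{2k},\frac1k]$ and
$$
\kappa(\omega)=\prod_{k\ge100}\big[(1-k^{-2})(1-\omega_kb_k)\big]^{2/3}.
$$
This is the energy that the route never spends. The route is *admissible* if $\kappa(\omega)\ge\frac12$. The zero route has $\kappa=\bar\kappa:=0.99^{2/3}$.

We prescribe the run from each $v\in\Sigma$ and obtain $f$ from Lemma 2. The run has three kinds of coordinates:

1. a *label* $R(t)v\in\mathbb R^2$, where $R(t)=R_\infty+t^{-1/20}$;
2. for each $i\le q$, a *rotor* $\xi_\omega(t)\in\mathbb R^{31}$, whose route $\omega=\omega^i(v)$ encodes $h_i(v)$;
3. a scalar *clock*, which lets us start the other coordinates from rest.

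**Analysis.** The key lemma states that the rotors of all routes are almost consistent with a single convex function. We defer its proof to Appendix A.

**Lemma 7.** *There are smooth curves $\xi_\omega:(0,\infty)\to\mathbb R^{30}\times\mathbb R$, indexed by admissible routes, and a time $t_1=t_1(L)$, with the following properties.*

1. *We have $\xi_\omega(t)\to\big(0,\sqrt{3-2\kappa(\omega)}\big)$. For $t\ge t_1$, we have $\|p(t)\|\le2$, $\|g(t)\|\le t^{-3/2}$ and $\|\dot p(t)\|\le t^{-1/2}$.*
2. *Let $k\le\infty$ be the first index at which $\omega$ and $\tilde\omega$ differ. Then $\xi_\omega(t)=\xi_{\tilde\omega}(t)$ for $t\le2^k$.*
3. *With the same $k$ and any $s,t\ge t_1$, the gap of $\xi_\omega$ at time $t$ over $\xi_{\tilde\omega}$ at time $s$ is at least $-\mu^{-17/8}(\Delta^2+4^{-k})$.*

The label has positive gaps of a larger order.

**Lemma 8.** *There are $c>0$ and $t_2$, depending only on $L$, such that the following holds for $R_\infty\in[\frac12,1]$, unit vectors $v,\tilde v$ and $s,t\ge t_2$. The gap of the curve $Rv$ at time $t$ over the curve $R\tilde v$ at time $s$ is at least $c\,\mu^{-21/10}(\Delta^2+\|v-\tilde v\|^2)$.*

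*Proof.* Let $p,g$ belong to the scalar curve $R$, and put $a=1/20$. Taylor expansion in (1) gives $p\to R_\infty$ and
$$
g\sim a(2-a)t^{-2-a},\qquad \dot g\sim-a(4-a^2)t^{-3-a},\qquad \dot p\sim-at^{-1-a}.
$$
The gap in question is the scalar gap (2) plus $\frac12g(s)p(t)\|v-\tilde v\|^2$. Both terms are nonnegative for large $s,t$.

The double integral in (2) has a positive integrand. Its domain contains a triangle of area $\mu^2\Delta^2/2$ inside $[\mu,2\mu]^2$, so it is $\Omega(\mu^{-2-2a}\Delta^2)$. This suffices if $\Delta=1$. Otherwise $s\le2\mu$, and the second term is $\Omega(\mu^{-2-a}\|v-\tilde v\|^2)$. ∎

Next we choose the routes. This is where semicontinuity is used.

**Lemma 9.** *Let $h$ be one of the functions in Theorem 3, and let $t_0\ge100$. There are admissible routes $\omega(v)$, $v\in\Sigma$, such that:*

- *(a) $\omega_k(v)=0$ for $k\le t_0$;*
- *(b) $\omega_k(v)=\omega_k(\tilde v)$ whenever $\|v-\tilde v\|<2^{-k}$;*
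- *(c) $\sqrt{3-2\kappa(\omega(v))}=1.1+h(v)/4$.*

*Proof.* Let $d_k=-\frac23\ln(1-b_k)$, so that $d_k\to0$ and $\sum d_k=\infty$. Condition (c) implies admissibility, and it is equivalent to
$$
\sum_k\omega_k(v)d_k=\theta(v):=\ln\frac{2\bar\kappa}{3-(1.1+h(v)/4)^2}.
$$
The function $\theta$ is positive, l.s.c. and constant on components.

Let $\Sigma_k(v)$ be the set of points that can be reached from $v$ by finitely many steps in $\Sigma$, each shorter than $2^{-k}$. These compact sets decrease to the component of $v$. Hence $\theta_k(v):=\min_{\Sigma_k(v)}\theta$ increases to $\theta(v)$, by compactness and lower semicontinuity.

Define $\omega_k(v)=1$ exactly when $k>t_0$ and $d_k+\sum_{j<k}\omega_j(v)d_j\le\theta_k(v)$. Then (a) holds, and (b) follows by induction on $k$. The total sum is at most $\theta(v)$. If it were strictly smaller, every sufficiently large $k$ would be selected, and the sum would diverge. This proves (c). ∎

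The last lemma handles the initial steps.

**Lemma 10.** *Let $t_0\ge20/L$ be an integer. There is a convergent real sequence $(c_t)$ with $c_0=0$, together with values for its triples, such that the following holds. Consider a bounded family of triples, each assigned an integer time $t\ge0$. Suppose that their gaps are nonnegative whenever the two times are equal or both at least $t_0$. Append to each triple the triple of $(\Gamma c_t)$ at the same time. Then all gaps are nonnegative for all sufficiently large $\Gamma$.*

*Proof.* Generate $(c_t)$ from the slopes $g_t=-2+tL/t_0$ for $t<t_0$ and $g_t=0$ for $t\ge t_0$. Its increments satisfy
$$
c_{t+1}-c_t=\gamma_t(c_t-c_{t-1})+|g_t|.
$$
By induction, $c_t-c_{t-1}\ge(t+2)/4$ for $1\le t\le t_0$. Thus $c_{t_0+1}-c_{t_0}\ge(t_0-1)/4>2/L$. Later increments are positive and $O(t^{-3})$, so the sequence converges. It also follows that $p_t=c_{t+1}+(1/L-1)|g_t|$ is strictly increasing.

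Take the values from the convex piecewise linear function that has slope $g_t$ around $p_t$, has breakpoints $(p_{t-1}+p_t)/2$ for $1\le t\le t_0$, and vanishes on its last piece. The resulting gaps are zero if the times are equal or both at least $t_0$. In all other cases they exceed a positive constant. Multiplying the sequence by $\Gamma$ and the values by $\Gamma^2$ multiplies these gaps by $\Gamma^2$. The gaps of the original family are bounded, which proves the claim. ∎

*Proof of Theorem 3.* Fix a large integer $t_0=t_0(L,q)$, and choose $R_\infty$ so that $R(t_0-1)=1$. Let $\omega^i(v)$ be the routes that Lemma 9 gives for $h_i$. By (a) and Lemma 7, all rotors coincide up to time $t_0$. Denote their position at time $t_0-1$ by $\xi^\circ$. For $v\in\Sigma$, define
$$
x_t(v)=\begin{cases}(v,0,\ldots,0)& t\le t_0-1,\\[2pt]
\big(R(t)v,\ \xi_{\omega^1(v)}(t)-\xi^\circ,\ \ldots,\ \xi_{\omega^q(v)}(t)-\xi^\circ\big)& t\ge t_0-1.\end{cases}
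$$
For $t\ge t_0$, use the triples of the curves. For $t<t_0$, use (1) with value $0$. These triples are bounded, uniformly in $v$ and in the functions $h_i$.

First compare two times $s,t\ge t_0$. If $\omega^i(v)$ and $\omega^i(\tilde v)$ first differ at index $k$, then (b) gives $4^{-k}\le\|v-\tilde v\|^2$. By Lemmas 7 and 8, the total gap is at least
$$
\big(c\,\mu^{-21/10}-q\,\mu^{-17/8}\big)\big(\Delta^2+\|v-\tilde v\|^2\big).
$$
This is nonnegative for large $t_0$, because $21/10<17/8$.

Now compare two triples at the same time $t<t_0$. Their rotor parts coincide. Their label parts have the form $p=\rho v$ and $g=\lambda(v)v$, with $\rho\ge0$ independent of $v$ and $\lambda(v)\ge0$. Indeed, $\lambda=0$ before time $t_0-1$, at that time $\lambda=R(t_0-1)-R(t_0)\in(0,L)$, and always $\rho=1-\lambda/L$. The gap is therefore
$$
\rho\,\lambda(\tilde v)\,\big(1-\langle v,\tilde v\rangle\big)\ge0. \tag{3}
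$$

Lemmas 10 and 2 now give a single function $f$ on which every sequence $(x_t(v),\Gamma c_t)$ is a run of NAG. This run starts at $v$ and converges, so $f$ attains its minimum. By Lemma 7 and (c), its limit has the stated form once the last coordinate of the $i$th rotor is placed in position $2+i$. ∎

## 4 Stability of the Limit with Respect to the Sample

We now turn to learning. In every realizable smooth convex problem with a finite sample space, the limit of GD on the empirical risk converges almost surely as $n\to\infty$ (Appendix B). For NAG this fails.

**Theorem 11.** *Let $\eta=1/\beta$. There are a number $a$ and a realizable loss $\ell:\mathbb R^{34}\times\{\pm1\}\to\mathbb R$, convex, $\beta$-smooth and Lipschitz in its first argument, such that $u(S)=\langle e_3,x_\infty(S)\rangle$ satisfies the following.*

1. *For every $n$, there are $S,S'\in\{\pm1\}^n$ that differ in one example and have $|u(S)-u(S')|=\frac14$.*
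2. *If $S$ is uniform in $\{\pm1\}^n$, then $\Pr[u(S)=a]\to\frac12$ and $\Pr[u(S)=a+\frac14]\to\frac12$.*

**Construction.** Let
$$
Z=[-1,1]\setminus\bigcup_{j\ge1}\Big(\frac2{2^j+1},\frac2{2^j}\Big),\qquad v(\zeta)=\frac{(1,\zeta)}{\sqrt{1+\zeta^2}},\qquad \Sigma=v(Z).
$$
Set $h(v(\zeta))=1$ for $\zeta>0$ and $h(v(\zeta))=0$ otherwise. This function is l.s.c. It is constant on components because the removed intervals accumulate at $0$.

We repeat the construction of Theorem 3 with $q=1$ and $L=1$, changing only the start of the label. For $\zeta\in Z$ and $v=v(\zeta)$, its positions at times $0,1,2,3$ are
$$
0,\qquad(1,\zeta),\qquad v,\qquad\tfrac78v .
$$
It then moves with zero gradient until time $t_0-1$. Its step into time $t\ge3$ has length $3/((t-1)t(t+1))$, so its radius stays above $\frac34$. We choose $R_\infty$ to match the radius at time $t_0-1$, and continue with $R(t)v$ as before.

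**Analysis.** Only the first gradient will depend on the sample.

*Proof of Theorem 11.* Since $L=1$, we have $p_t=x_{t+1}$. For $1\le t<t_0$, the label triples again have the form used in (3). The coefficient $\lambda$ equals:

- $\sqrt{1+\zeta^2}-1$ at time $1$;
- $\frac18-\frac14(\sqrt{1+\zeta^2}-1)$ at time $2$;
- $R(t_0-1)-R(t_0)-O(t_0^{-3})$ at time $t_0-1$;
- $0$ at all other times.

All these numbers are nonnegative.

For $z\in\{\pm1\}$, take all triples with $t\ge1$ and $\zeta\in Z$, together with the single triple at time $0$ for $\zeta=z$. Apply Lemmas 10 and 2, with the same $\Gamma$ for both signs, and call the resulting function $\ell(\cdot;z)$. The two losses have the same gradient at every $y_t$ with $t\ge1$. The limits of all the sequences minimize both, so the loss is realizable.

Let $\bar z$ be the mean of $S$. The prescribed gradient at time $0$ is affine in $\zeta$, so $\nabla F_S(0)$ is the gradient prescribed for $\zeta=\bar z$. Hence, if $\bar z\in Z$, NAG on $F_S$ follows the sequence of $\zeta=\bar z$, and
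$$
u(S)=a+\tfrac14\mathbf 1[\bar z>0].
$$
For the first claim, use samples with means $0$ and $2/n$ if $n$ is even, and $\pm1/n$ if $n$ is odd. All these means lie in $Z$.

For the second claim, it suffices to show that $\Pr[\bar z\notin Z]\to0$. Fix a small $\delta>0$. For large $n$, we have $\delta\le\sqrt n|\bar z|\le1/\delta$ with probability $1-O(\delta)$. This range meets $O(\log(1/\delta))$ removed intervals, each of length $O(1/(\delta^2n))$. Together they contain a number of possible values of $\bar z$ that is bounded in $n$, and each value has probability $O(n^{-1/2})$. Let $n\to\infty$ and then $\delta\to0$. ∎

## A Proof of Lemma 7

We define the rotors in A.1. In A.2 we show that the leading parts of their gaps are nonnegative. We bound the remaining terms in A.3 and A.4, and conclude in A.5.

### A.1 The Rotors

Fix two smooth functions on $\mathbb R$. The first, $\chi$, satisfies $0\le\chi''\le2$, vanishes for $r\le\frac12$ and equals $r-1$ for $r\ge\frac32$. The second, $\vartheta$, is nondecreasing, vanishes for $r\le1$ and equals $\pi/2$ for $r\ge2$.

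Fix an admissible route $\omega$. For $k\ge100$, let $T_k=2^{7k^2}$ and $S_k=T_k/k^3$. Starting from $\kappa_{100}=1$ and $J_{100}=2^{6\cdot100^2}$, define
$$
\kappa_{k+1}=\big[(1-k^{-2})(1-\omega_kb_k)\big]^{2/3}\kappa_k,\qquad J_{k+1}=2^{6(2k+1)}(1-\omega_kb_k)J_k .
$$
These definitions give
$$
J_{k+1}/J_k\in\mathbb N,\qquad \tfrac13\,2^{6k^2}\le J_k\le2^{6k^2},\qquad \kappa_k^{3/2}/J_k\text{ does not depend on }\omega. \tag{4}
$$

**Bends.** The lines $\kappa_k-U/T_k$ and $\kappa_{k+1}-U/T_{k+1}$ cross at $U_k=(\kappa_k-\kappa_{k+1})/(T_k^{-1}-T_{k+1}^{-1})$. For $U\ge0$, let
$$
Y(U)=1-\frac U{T_{100}}+\sum_{k\ge100}(\kappa_k-\kappa_{k+1})\,\chi(U/U_k),\qquad B=-\frac{dY}{dU},\qquad K=\tfrac23(Y+UB).
$$
The convex function $Y$ follows these lines in order. It bends from line $k$ to line $k+1$ within
$$
[U_k/2,\,3U_k/2]\subset\big[\kappa_kT_k/(3k^2),\ 2\kappa_kT_k/k\big].
$$
On line $k$ we have $B=1/T_k$ and $K=\frac23\kappa_k$. Moreover, $Y$ decreases to $\kappa(\omega)$, the function $B$ is positive and nonincreasing, and
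$$
dK=\tfrac23U\,dB,\qquad \tfrac12\le Y\le1,\qquad\tfrac13\le K\le\tfrac23,\qquad U^2\frac{d^2Y}{dU^2}\le\frac1{20}. \tag{5}
$$

**Handovers.** *Stage $k$* is the interval $\kappa_kS_k\le U\le\kappa_{k+1}S_{k+1}$. Put $W_k=\kappa_kS_k$ if $\omega_k=0$, and $W_k=\kappa_{k+1}T_k$ if $\omega_k=1$. In stage $k$, let
$$
a_k=\cos\vartheta(U/W_k),\qquad a_{k+1}=\sin\vartheta(U/W_k),
$$
and let all other $a_j$ vanish. Before stage $100$, let $a_{100}=1$. The functions $a_j$ are smooth and nonnegative, and $\sum a_j^2=1$. The handover $[W_k,2W_k]$ precedes the $k$th bend if $\omega_k=0$ and follows it if $\omega_k=1$.

**Timing.** Let $\tau=t^2/4$. From now on, primes denote derivatives in $\tau$ and dots denote derivatives in $t$. Define $U(\tau)$ by
$$
U(0)=0,\qquad U'=\sqrt{3-2Y(U)}.
$$
Then $U''=B$, $\tau\le U\le\sqrt2\,\tau$, and $U/\tau\to\sqrt{3-2\kappa(\omega)}$. We regard $K$, $B$ and $a_j$ as functions of $\tau$.

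Identify $\mathbb R^{30}$ with $\mathbb C^{15}$, and put $\Phi(\tau)=\int_0^\tau K$. Let $w_j(\tau)$ be the unit vector whose only nonzero entry is $\exp(\mathrm i\Phi/J_j)$, in position $j\bmod15$. The rotor is
$$
\xi_\omega=\frac X\tau,\qquad X=\Big(\sum_jA_jw_j,\ U\Big),\qquad A_j=\frac{a_jJ_j}{\sqrt K}.
$$
If two routes first differ at index $k$, their rotors coincide while $U\le\kappa_kS_k$. In particular, they coincide for $t\le\sqrt{S_k}$. This proves part 2 of Lemma 7.

**Forces.** Let $G=-X''=-\ddot\xi-\frac3t\dot\xi$. Since $w_j'=\mathrm i(K/J_j)w_j$, we have $G=G^0+G^1+G^2$, where
$$
G^0=\Big(\sum_j\frac{a_jK^{3/2}}{J_j}w_j,\,-B\Big),\quad
G^1=\Big(-2\sqrt K\sum_ja_j'\,\mathrm iw_j,\,0\Big),\quad
G^2=\Big(-\sum_jA_j''w_j,\,0\Big).
$$
At any time, the vectors $w_j$ with $a_j\ne0$ lie in different planes. Using $\sum a_ja_j'=0$ and (5), we get
$$
\langle(G^0)',X\rangle=\tfrac32K'-UB'=0,\qquad\langle G^1,\xi\rangle=\langle G^1,\xi'\rangle=0. \tag{6}
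$$
Consequently, $\varphi^0:=\langle G^0,\xi\rangle=(K-UB)/\tau$ satisfies $(\varphi^0)'=\langle G^0,\xi'\rangle$. Since $K-UB=Y-K/2\in[\frac16,1]$, the function $\varphi^0$ is positive and tends to zero.

### A.2 The Leading Part of the Gap

We compare a route $\omega$ at time $\tau=t^2/4$ with a route $\tilde\omega$ at time $\sigma=s^2/4$. Quantities that belong to the latter carry a tilde. Both times are assumed to lie in stage $100$ or later. Define
$$
D^0=\varphi^0-\tilde\varphi^0-\langle\tilde G^0,\xi-\tilde\xi\rangle=\varphi^0-\langle\tilde G^0,\xi\rangle .
$$

**Lemma 12.** *We have $D^0\ge0$. If $\omega=\tilde\omega$ and, for some $k$, only $a_k,a_{k+1}$ can be nonzero at the two times, then*
$$
D^0\ge\frac{1-C}{5\tau},\qquad\text{where}\quad C=\sum_j\tilde a_ja_j\langle\tilde w_j,w_j\rangle .
$$

*Proof.* Put
$$
\Lambda=U\sqrt K,\qquad V=\frac KU-B>0,\qquad Q_j=\frac{K^{3/2}}{J_j},\qquad\rho_j=\frac{J_j}\Lambda .
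$$
With congruences taken modulo $15$,
$$
D^0=\frac U\tau\Big(V+\tilde B-\sum_{i\equiv j}\tilde a_ia_j\,\tilde Q_i\rho_j\,\langle\tilde w_i,w_j\rangle\Big). \tag{7}
$$
By (5), $\Lambda$ is increasing and $d(K^{3/2})=\Lambda\,dB$. Since $B$ is nonincreasing, any two times on the same route satisfy
$$
V+\tilde B-\frac{\tilde K^{3/2}}{\Lambda}=\int_\sigma^\tau B'(r)\Big(\frac{\Lambda(r)}{\Lambda(\tau)}-1\Big)dr\ge0. \tag{8}
$$
In the setting of the second claim, (7) and (8) give $D^0\ge\tilde K^{3/2}(1-C)/(\tau\sqrt K)$. That claim now follows from (5).

For the first claim, Cauchy–Schwarz gives $\sum_{i\equiv j}\tilde a_ia_j\le1$. It therefore suffices to show that
$$
\tilde Q_i\rho_j\le V+\tilde B\qquad\text{whenever }i\equiv j\text{ and }\tilde a_ia_j\ne0. \tag{9}
$$

*Case 1: $j>i$.* Then $j\ge i+15$, $\tilde B\ge1/T_{i+1}$ and $U\ge S_{j-1}/2$. By (4) and (5),
$$
\frac{\tilde Q_i\rho_j}{\tilde B}\le\frac{J_jT_{i+1}}{\tilde J_iU}\le6j^3\,2^{6j^2-6i^2+7(i+1)^2-7(j-1)^2}=6j^3\,2^{-(i+j)(j-i-14)}\le1 .
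$$

*Case 2: $j\le i$ and $\omega=\tilde\omega$.* Here $J_j\le J_i$, so (9) follows from (8). This argument does not use $\tilde a_ia_j\ne0$.

*Case 3: $j\le i$ and $\omega\ne\tilde\omega$.* Call $(Q_j,\rho_j,B,V)$ the *state of index $j$*. By Case 2, it is enough to find one admissible route on which both states in (9) occur.

By (4), the states of indices $k$ and $k+1$ during stage $k$ depend only on $U/\kappa_k$ and $\omega_k$. Suppose that the two times lie in different stages, or in a stage where the routes have the same bit. Then both states occur on a route with at most two nonzero bits, and such a route is admissible.

It remains to treat two times in the same stage $k$ with $\omega_k\ne\tilde\omega_k$. Then $i=j\in\{k,k+1\}$.

- If $i=k$, the route with bit $0$ has $U/\kappa_k\le2S_k$, since its $a_k$ is nonzero. In this range, $Y$ follows line $k$ for either bit. Its state of index $k$ therefore also occurs on the other route.
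- If $i=k+1$, the route with bit $1$ has $T_k\le U/\kappa_{k+1}\le S_{k+1}$. In this range, $Y$ follows line $k+1$ for either bit. By (4), the state of index $k+1$ depends only on $U/\kappa_{k+1}$, so it also occurs on the other route. ∎

### A.3 Errors at Arbitrary Times

Let $N=t^{2/7}$. We write $E\lesssim F$ if $\|E\|\le\exp(O(\sqrt{\ln t}))F$ for large $t$, uniformly over admissible routes. The implied constants may depend on $L$. When two times are compared, $N$ and the hidden factor are evaluated at $\mu$.

In stage $k$ we have $\tau=2^{7k^2+O(k)}$. Hence $J_k$ and $J_{k+1}$ both equal $\tau/N$ up to hidden factors, and $J_{k+1}/J_k\lesssim1$. The $n$th derivatives in $\tau$ of $K$, $a_j$ and $U/\tau$ are $O(\tau^{-n})$. The phases $\Phi/J_j$ advance at rate $\lesssim N/t$ in $t$. It follows that the $\mathbb C^{15}$ part of $\xi$ is $\lesssim1/N$, and that
$$
\frac{d^n\xi}{dt^n}\lesssim\frac{N^{n-1}}{t^n}\qquad(1\le n\le4).
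$$
In particular, $G\lesssim N/t^2$ and $\dot G\lesssim N^2/t^3$. By (1),
$$
g(t)=-\big[\xi(t+1)-2\xi(t)+\xi(t-1)\big]-\tfrac3{t+2}\big[\xi(t)-\xi(t-1)\big].
$$
Taylor's theorem now gives
$$
g-G\lesssim\frac{N^2}{t^3},\qquad\dot g-\dot G\lesssim\frac{N^3}{t^4},\qquad p-\xi\lesssim\frac1t,\qquad\dot p-\dot\xi\lesssim\frac N{t^2}. \tag{10}
$$
These estimates prove part 1 of Lemma 7. Let $D$ denote the gap in part 3.

**Lemma 13.** *We have $\varphi-\varphi^0\lesssim t^{-16/7}$. For any two routes and any two times, $D-D^0\lesssim\mu^{-16/7}$.*

*Proof.* By (10), $\langle g,\dot p\rangle-\langle G,\dot\xi\rangle\lesssim N^2/t^4$. By (6), $G^1$ does not contribute to $\langle G,\dot\xi\rangle$. Also,
$$
\langle G^2,\xi'\rangle=-\sum_jA_j''\,(A_j/\tau)'\lesssim\frac1{N^2\tau^2}.
$$
Integrating to infinity gives
$$
\varphi-\varphi^0\lesssim\frac{N^2}{t^3}+\frac1{N^2t^2}\lesssim\frac1{Nt^2}=t^{-16/7}.
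$$

For the second claim, it remains to compare $\langle\tilde g,p-\tilde p\rangle$ with $\langle\tilde G^0,\xi-\tilde\xi\rangle$. The $\mathbb C^{15}$ part of $\tilde g-\tilde G^0$ is $\lesssim\mu^{-2}$, and that of $p-\tilde p$ is $\lesssim1/N$. The last coordinate of $\tilde g-\tilde G^0$ is $\lesssim N^2/\mu^3$, and that of $p-\tilde p$ is bounded. Finally, $\tilde G^0\lesssim N/\mu^2$, while $p-\xi$ and $\tilde p-\tilde\xi$ are $\lesssim1/\mu$. Each of the three products is $\lesssim1/(N\mu^2)$. ∎

### A.4 Errors at Nearby Times on One Route

Along one route, we need an error bound that vanishes quadratically as $s\to t$. This is where the integer ratio $J_{k+1}/J_k$ is used.

**Lemma 14.** *If $\omega=\tilde\omega$, then $\max\{-D,0\}\lesssim\Delta^2\mu^{-15/7}$.*

*Proof.* If $\Delta=1$, apply Lemmas 12 and 13. Assume now that $\Delta<1$. Then $|\tau-\sigma|=O(\Delta\tau)$, and at most one handover meets the interval between the two times. Thus only two indices $j\in\{k,k+1\}$ are involved.

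By (10), replacing $(g,p)$ by $(G,\xi)$ in the double integral (2) changes it by
$$
\lesssim\Delta^2\mu^2\cdot N^3/\mu^5=\Delta^2\mu^{-15/7}.
$$
The resulting expression is $D^0+D^1+D^2$, where
$$
D^n=\int_\sigma^\tau\langle G^n(r)-G^n(\sigma),\xi'(r)\rangle\,dr .
$$
By (6), this agrees with the earlier definition of $D^0$. Let
$$
\psi_j=\frac{\Phi(\tau)-\Phi(\sigma)}{J_j},\qquad s_j=|e^{\mathrm i\psi_j}-1|,\qquad\Theta^2=1-C+\Delta^2 .
$$
We use three estimates:
$$
a_js_j,\ \tilde a_js_j\lesssim\Theta,\qquad s_j\lesssim N\Theta,\qquad J_j\tilde a_j'\lesssim\sqrt{\tilde a_j}/N. \tag{11}
$$
The first follows from $1-C=\frac12\sum_j|\tilde a_j-a_je^{\mathrm i\psi_j}|^2$, the bound $|a_j-\tilde a_j|=O(\Delta)$ and the triangle inequality. The second follows from $s_j\le|\psi_j|\lesssim N\Delta$. For the third, a nonnegative function $F$ on $\mathbb R$ with bounded second derivative satisfies $|F'|^2\le2F\sup|F''|$. Apply this to $\sin\vartheta$ and $\cos\vartheta$.

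*The term $D^1$.* By (6),
$$
D^1=-\langle\tilde G^1,\xi\rangle=\frac2\tau\sqrt{\tilde K/K}\,\sum_jJ_j\tilde a_j'\,a_j\sin\psi_j .
$$
By (11), replacing $a_j$ by $\tilde a_j$ changes each summand by
$$
\lesssim\frac{\Delta\sqrt{\tilde a_j}\,s_j}N=\frac{\Delta\,(\tilde a_js_j)^{1/2}s_j^{1/2}}N\lesssim\frac{\Theta^2}{\sqrt N}.
$$
Put $m=J_{k+1}/J_k$ and $\psi=\psi_{k+1}$, so that $\psi_k=m\psi$. Since $\tilde a_k'\tilde a_k=-\tilde a_{k+1}'\tilde a_{k+1}$, the sum after the replacement is
$$
J_k\,\tilde a_{k+1}'\tilde a_{k+1}\,(m\sin\psi-\sin m\psi).
$$
Because $m$ is an integer, we may reduce $\psi$ to $[-\pi,\pi]$. The last factor is then at most $m^3|\psi|^3/3\lesssim s_{k+1}^2$ in absolute value. By (11), the sum is
$$
\lesssim\frac{(\tilde a_{k+1}s_{k+1})^{3/2}\,s_{k+1}^{1/2}}{N}\lesssim\frac{\Theta^2}{\sqrt N}.
$$
Hence $D^1\lesssim\Theta^2/(\tau\sqrt N)$.

*The term $D^2$.* Direct substitution gives
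$$
D^2=-\sum_j\left[\int_\sigma^\tau\big(A_j''(r)-A_j''(\sigma)\big)\Big(\frac{A_j(r)}r\Big)'dr+A_j''(\sigma)\frac{A_j(\tau)}\tau(1-\cos\psi_j)\right].
$$
We have $A_j''\lesssim1/(N\tau)$, $A_j'''\lesssim1/(N\tau^2)$ and $(A_j/\tau)'\lesssim1/(N\tau)$. The integral is therefore $\lesssim\Delta^2/(N^2\tau)$. By (11), the other term is $\lesssim a_js_j^2/(N^2\tau)\lesssim\Theta^2/(N\tau)$.

Altogether, $D^1+D^2\lesssim(1-C+\Delta^2)/(\tau\sqrt N)$. For large $\mu$, the part proportional to $1-C$ is at most $D^0$, by Lemma 12. The rest is $\lesssim\Delta^2\mu^{-15/7}$. ∎

### A.5 Conclusion of the Proof

It remains to prove part 3 of Lemma 7. For equal routes, it follows from Lemma 14, since $15/7>17/8$.

Suppose that the routes first differ at index $k$, and put $t^*=\sqrt{S_k}-1$. Their functions $p$ and $g$ coincide for $t\le t^*$. Their values on this interval therefore differ by a constant. Lemma 13 at time $t^*$ shows that this constant is $\lesssim(t^*)^{-16/7}$.

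If $\mu\le t^*$, the earlier of the two triples belongs to both routes, up to this constant, so Lemma 14 applies. If $\mu>t^*$, we apply Lemmas 12 and 13. In both cases, once $t_1$ is large enough to absorb the hidden factors,
$$
D\ge-\Delta^2\mu^{-17/8}-\max\{\mu,t^*\}^{-9/4}\ge-\mu^{-17/8}\big(\Delta^2+(t^*)^{-1/8}\big).
$$
Since $(t^*)^{-1/8}\le4^{-k}$, the lemma follows. ∎

## B Regularity of Limit Maps

### B.1 The Converse in Theorem 4

**Claim 15.** *Let $f$ be convex and $\beta$-smooth and attain its minimum, and let $A$ be affine. Then $A\circ x_\infty$ is a difference of two l.s.c. functions that are bounded on bounded sets.*

*Proof.* Such differences form a vector space, which we denote by $\mathcal V$. For a minimizer $x^\star$, the potential $\mathcal E_t(x^\star)$ is a nonnegative continuous function of $x_0$. By Fact 1, it decreases to a limit $\mathcal E_\infty(x^\star)$. This limit is upper semicontinuous and bounded on bounded sets, so it lies in $\mathcal V$.

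For a second minimizer $\hat x$,
$$
\mathcal E_t(x^\star)-\mathcal E_t(\hat x)=\langle z_t,\hat x-x^\star\rangle+\tfrac12\big(\|x^\star\|^2-\|\hat x\|^2\big).
$$
Thus $\langle z_t,\hat x-x^\star\rangle$ converges to an element of $\mathcal V$. The definition of $z_t$ gives $x_t=\frac2{t(t+1)}\sum_{s=1}^tsz_s$, so this element is $\langle x_\infty,\hat x-x^\star\rangle$.

Finally, $x_\infty$ takes its values in $\arg\min f$. On that set, $A$ is a constant plus a finite linear combination of functionals $\langle\cdot,\hat x-x^\star\rangle$. ∎

### B.2 Gradient Descent and Larger Damping

**Claim 16.** *Consider GD with $\eta\le1/\beta$, or NAG with momentum $\frac{t-1}{t+\alpha-1}$, where $\alpha>3$ and $\eta<1/\beta$. Let $f$ and $f_j$ be convex and $\beta$-smooth, with $f_j\to f$ and $\nabla f_j\to\nabla f$ locally uniformly. Suppose that the limit $x^\star$ of the method on $f$ from $x_0$ minimizes every $f_j$. If $x_0^j\to x_0$, then the limits on $f_j$ from $x_0^j$ converge to $x^\star$.*

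*Proof.* For each fixed $T$, the first $T$ iterates on $f_j$ converge to those on $f$. For GD, the distance to $x^\star$ is nonincreasing along every run, and the claim follows by taking $T$ large.

For the second method, let $z_t=x_t+\frac{t-1}{\alpha-1}(x_t-x_{t-1})$. Attouch and Peypouquet (2016, Fact 1 and Theorems 1 and 3) show that
$$
\tfrac{2\eta}{\alpha-1}(t+\alpha-2)^2\big(f(x_t)-f(x^\star)\big)+(\alpha-1)\|z_t-x^\star\|^2
$$
is nonincreasing. They also show that $x_t$ converges, $f(x_t)-f(x^\star)=o(t^{-2})$ and $\|x_t-x_{t-1}\|=o(1/t)$. Hence this potential tends to zero along the run on $f$.

Given $\epsilon>0$, choose $T$ such that the potential is below $\epsilon^2$ and $\|x_T-x^\star\|<\epsilon$. Both inequalities also hold for the run on $f_j$ when $j$ is large. That run then has $\|z_t-x^\star\|<\epsilon$ for all $t\ge T$. Since $x_t$ is a convex combination of $x_{t-1}$ and $z_t$, it stays within $\epsilon$ of $x^\star$. ∎

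Taking $f_j=f$ shows that both methods have continuous limit maps. Now consider a realizable problem with a finite sample space. Every minimizer of the population risk minimizes each loss of positive probability, and hence almost surely every $F_S$. By the law of large numbers and Claim 16, the limit on $F_S$ converges almost surely to the limit on the population risk.

## C Proofs of the Corollaries

### C.1 Proof of Corollary 5

Let $\Sigma_0$ be a Cantor set that occupies at least $99\%$ of the circle. Let $\Sigma$ consist of $\Sigma_0$ and the midpoints of its complementary arcs. This set is compact and totally disconnected, and the indicator $h$ of the midpoints is l.s.c. Every point of $\Sigma_0$ is a limit of midpoints. Theorem 3 with $q=1$ gives the first claim.

Now let $L=1$. Consider an initial point $(rv,b)$ with $v\in\Sigma$, $1\le r\le2$ and $\|b\|\le1$. In the proof of Theorem 3, after appending the clock, add a copy of the time-$0$ triple of $v$ whose slope is increased by $((r-1)v,b)$. Do this for every such initial point.

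The gaps between time-$0$ triples remain nonnegative, by (3). The gaps of later triples over the new ones change by $O(\Gamma)$, while the clock contributes $\Omega(\Gamma^2)$ to them. All other gaps are unchanged. Lemma 2 therefore still applies for large $\Gamma$.

For the resulting function, the runs from $(rv,b)$ and from $v$ have the same iterate $x_1$. Since $\gamma_1=0$, they coincide from then on. This proves the second claim. ∎

### C.2 Proof of Corollary 6

Let $v_n=\big(\frac{n^2-1}{n^2+1},\frac{2n}{n^2+1}\big)$ for $n\ge1$, and let $\Sigma$ consist of these points and their limit $v_\infty=(1,0)$. Assign the zero route to $v_\infty$, and to each $v_n$ for which the $n$th Turing machine does not halt.

If the machine halts after $j$ steps, let $\omega_k(v_n)=1$ exactly on a block of consecutive indices. The block starts at $\max\{n,j,t_0\}+1$ and ends as soon as the sum of its $b_k$ reaches $0.8$. This route has $\kappa\in[0.57,0.59]$. Each bit $\omega_k(v_n)$ can be computed by running the machine for $k$ steps.

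These routes satisfy condition (a) of Lemma 9. They also satisfy (b), because $v_n$ is at distance at least $(n+1)^{-2}$ from the rest of $\Sigma$. The proof of Theorem 3 uses (c) only to identify the limit, so it produces a function $f$ for these routes. Up to a common additive constant, the third coordinate of $x_\infty(v_n)$ is $\sqrt{3-2\kappa}$. This is below $1.01$ if the machine does not halt and above $1.34$ if it does. An approximation to within $1/10$, compared with a fixed rational threshold, would decide the halting problem.

It remains to check that $f$ is computable. Take $t_0$ and $\Gamma$ to be integers, and take $\chi,\vartheta$ to be computable together with their derivatives. The rotors are then computable, uniformly in $n$. So are the values $\varphi(t)$, since their integrands are $O(t^{-2})$ by Lemma 7.

Consider the affine functions that define $\Psi$ in Lemma 2. Those with a large time $t$ are $O(1/t)$ on bounded sets. For fixed $t$ and $2^n>t+1$, the triples of $v_n$ and $v_\infty$ agree except for an $O(2^{-n})$ difference in value. Thus, on any bounded set, $\Psi$ is approximated to any prescribed accuracy by an explicit finite maximum.

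The minimization that defines $f(y)$ is strongly convex, and its solution lies in a known ball around $y$. Its value and its minimizer $x$ can therefore be computed by a finite search. This gives both $f(y)$ and $\nabla f(y)=L(y-x)$. ∎
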